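# Polynomial Bayes Estimators of the Potency Curve in Bioassay

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Under a Dirichlet process prior with continuous base distribution, we derive the Bayes estimator of the potency curve among polynomials of degree at most $D$ in the quantal responses. Degree one gives Kuo's linear rule. For $N$ subjects spread regularly over $L$ doses, we show that the Bayes risk under integrated squared error is of order $D^{-2}N^{-1/2}+N^{-1}\log N+L^{-1}$, uniformly in $D$. When $D$ is fixed and $L/\sqrt N\to\infty$, we find the exact asymptotic constant. In that limit the quadratic rule has less than 58 per cent of the risk of the linear rule, whatever the prior precision.

*Some key words:* Bayes risk; Dirichlet process; Linear Bayes estimator; Low-degree polynomial; Quantal bioassay.

## 1. INTRODUCTION

A linear Bayes rule needs only the first two prior moments of the data and the parameter. This paper determines how much accuracy that simplicity costs in quantal bioassay, and how much is recovered by terms of higher degree.

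In the assay, $n_j$ subjects receive dose $t_j$ and $k_j$ of them respond, for $j=1,\dots,L$. Given the potency curve $F$, the $k_j$ are independent binomial variables with success probabilities $F(t_j)$. Put $N=\sum n_j$. The prior is the Dirichlet process of Ferguson (1973) with parameter $MF_0$, and the loss is $\int(F-d)^2dW$.

Antoniak (1974) identified the posterior as a mixture of Dirichlet processes. Bhattacharya (1981) found its limit for a fixed set of doses, and Gelfand and Kuo (1991) simulated it by Gibbs sampling. Ghosal and van der Vaart (2007) obtained the posterior contraction rate $(N^{-1}\log N)^{1/3}$ at a fixed true curve. The closest work is Kuo (1988). Following Goldstein (1975), she found the Bayes rule in the span of $1,k_1,\dots,k_L$, gave an interpolation formula, and proved consistency at fixed doses. Her comparison with the unrestricted Bayes rule is numerical.

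The least mean squared error attainable at a given degree was studied for planted models by Schramm and Wein (2022); see Fu, Jones, Sohn and Wein (2026) for recent results on spiked matrices. Koehler and Risteski (2018) give degree lower bounds in sparse regression. Linear methods are known to be inefficient for functions with jumps (Donoho and Johnstone, 1998). We know of no earlier determination of the risk as a function of the degree in bioassay.

Our results are as follows. Theorem 1 extends Kuo's formulas to every degree by a standard projection argument. The main results, Theorems 2 and 3, assume the regularity condition (A) of Section 2. Theorem 2 gives the limit of $\sqrt N$ times the risk for each fixed degree when $L/\sqrt N\to\infty$. Theorem 3 gives the order of the risk for all $N$, $L$ and $D$, with no logarithmic gap. It follows that the linear rule is within a bounded factor of the Bayes risk exactly when $L=O(\sqrt N)$. With one subject per dose, the degree needed for this is of order $N^{1/4}(\log N)^{-1/2}$.

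All risks here are averages over the prior. Our lower bounds concern degree and do not assert that the posterior mean is hard to compute. Like Kuo's rule, the polynomial rules need not be monotone.

Section 2 collects facts about the prior, and Section 3 derives the estimator. Sections 4 and 5 treat fixed and arbitrary degree. Section 6 compares the rules.

## 2. PRELIMINARY WORK

We take $F_0$ continuous and use it as the dose scale. Thus $F_0(t)=t$ on $[0,1]$, and we assume $0<t_1<\dots<t_L<1$. The precision $M>0$ is fixed. List the subjects with doses $s_1\le\dots\le s_N$ and responses $Y_1,\dots,Y_N\in\{0,1\}$. Define
$$r_D(t)=\min_{\deg d\le D}E\{d(Y)-F(t)\}^2,\qquad R_D=\int r_D\,dW .$$
Every function of $Y$ is a polynomial of degree at most $N$, so $R_N$ is the unrestricted Bayes risk. From Section 4 onwards we assume:

**(A)** For a fixed $K$ and a fixed distribution function $H$ with continuous positive density $g$ on $[0,1]$, we have $|s_i-H^{-1}(i/N)|\le K/L$ for all $i$. The measure $W$ is fixed and has a density bounded away from zero and infinity.

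Equal groups at the doses $H^{-1}\{j/(L+1)\}$ satisfy the design condition. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $M,K,H,W$. We write $E_F$ for expectation given $F$, and identify measures with their distribution functions.

Three known properties of the prior will be used.

(i) The masses of the cells of a finite partition have a Dirichlet distribution. The normalized restrictions to the cells are independent Dirichlet processes, independent of the masses.

(ii) We have $F=\gamma/\Gamma$, where the locations and masses $(\theta,a)$ of the atoms of $\gamma$ form a Poisson process with intensity $Ma^{-1}e^{-a}d\theta\,da$. The total mass $\Gamma$ is independent of $F$.

(iii) Let $F_{\theta,a}$ be $(1-a)F$ plus an atom of mass $a$ at $\theta$. For $f\ge0$,
$$E\sum_{\text{atoms }(\theta,a)\text{ of }F}f(\theta,a,F)=M\int_0^1\!\!\int_0^1Ef(\theta,a,F_{\theta,a})\,\frac{(1-a)^{M-1}}{a}\,da\,d\theta. \tag{2.1}$$

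For (i) and (ii) see Ferguson (1973), and for (iii) see Sethuraman (1994) and Last (2018).

**Lemma 1:** Let $m>0$. Over polynomials $p$ of degree less than $n$ with $p(0)=1$,
$$\min\int_0^1p(a)^2a(1-a)^{m-1}da=\frac{2}{n(n+1)(n+m-1)(n+m)} .$$

PROOF. By the Cauchy–Schwarz inequality the minimum is $1/\sum_{l<n}p_l(0)^2$, where the $p_l$ are the orthonormal Jacobi polynomials for this weight. Their standard normalization (Szegő, 1975, Chapter 4) gives $p_l(0)^2=(l+1)(l+m)(2l+m+1)$. The sum telescopes. ∎

**Lemma 2:** Let $U=\int\phi\,dF$, where $0\le\phi\le1$ vanishes outside a set of length $\ell$. Let $f\ge0$ satisfy $f(0)=0$ and $f(\lambda y)\ge f(y)/2$ for $1\le\lambda\le2$. Then
$$Ef(U)\lesssim\ell\int_0^2f(y)\,dy/y .$$
For two such variables with disjoint supports, $Ef_1(U_1)f_2(U_2)$ is at most a constant times the product of the two bounds.

PROOF. Put $U'=\Gamma U=\int\phi\,d\gamma$. By (ii),
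$$\Pr(1\le\Gamma\le2)\,Ef(U)\le2Ef(U')1(U'\le2).$$
For $\psi\ge0$, the Mecke formula for Poisson processes gives
$$EU'\psi(U')=M\iint\phi(\theta)E\psi\{U'+a\phi(\theta)\}e^{-a}da\,d\theta\le M\ell\int_0^\infty\psi .$$
Take $\psi(y)=f(y)1(y\le2)/y$. The same argument applies to a pair, since $U_1'$ and $U_2'$ are independent. ∎

## 3. DERIVATION OF THE POLYNOMIAL BAYES ESTIMATOR

For a list of doses, arranged as $x_1\le\dots\le x_n$, put
$$m(x_1,\dots,x_n)=\prod_{l=1}^n\frac{Mx_l+l-1}{M+l-1}.$$
For sets $I,I'$ of at most $D$ subjects, including the empty set, let $s_I$ be the list of doses of $I$, and define
$$y_I=\prod_{i\in I}Y_i,\qquad \Sigma_{II'}=m(s_{I\cup I'}),\qquad \lambda_I(t)=m(s_I,t).$$

**Theorem 1:** For any design, the Bayes rule among polynomials of degree at most $D$ is
$$\hat d_D(t)=y^T\Sigma^{-1}\lambda(t).$$
It is a polynomial of degree at most $D$ in $k_1,\dots,k_L$. As a function of $t$ it is linear between consecutive points of $0,t_1,\dots,t_L,1$, with $\hat d_D(0)=0$ and $\hat d_D(1)=1$.

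PROOF. The moment $E\prod F(x_l)$ is the probability that the $l$th draw from $F$ is at most $x_l$ for every $l$. By the Pólya urn scheme (Blackwell and MacQueen, 1973) it equals $m(x_1,\dots,x_n)$. Hence $\Sigma=Eyy^T$ and $\lambda(t)=EyF(t)$. All response patterns have positive probability, so $\Sigma$ is nonsingular, and $\hat d_D(t)$ is the orthogonal projection of $F(t)$ on the span of the $y_I$.

By uniqueness, the projection is symmetric in the subjects within each dose group. The $l$th elementary symmetric function of group $j$ is $\binom{k_j}{l}$, which proves the second assertion.

By (i), the conditional mean of $F(t)$ given $Y$ and $F(t_1),\dots,F(t_L)$ is the linear interpolant of these values. Projecting this identity proves the last assertion. ∎

For $D=1$ these statements are Theorems 1 and 2 of Kuo (1988).

## 4. ASYMPTOTIC RESULTS FOR FIXED DEGREE

Fix $t\in(0,1)$ and let $x\sim\mathrm{Beta}\{Mt,M(1-t)\}$. Let $Q=(Q_0,\dots,Q_{D-1})^T$ list the orthonormal polynomials of this law, with $Q_0=1$. Define
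$$V=E\{x(1-x)Q(x)Q(x)^T\},\qquad B=\mathrm{diag}(b_0,\dots,b_{D-1}),$$
$$b_j=\frac{2M}{(D-j)(D-j+1)(D+j+M-1)(D+j+M)} .$$
Their geometric mean is $V\#B=V^{1/2}(V^{-1/2}BV^{-1/2})^{1/2}V^{1/2}$.

**Theorem 2:** Assume (A), fix $D$, and let $N\to\infty$ with $L/\sqrt N\to\infty$. Then
$$\sqrt N\,r_D(t)\to c_D(t)=\frac{(V\#B)_{00}}{2\sqrt{g(t)}},\qquad \sqrt N\,R_D\to\int c_D\,dW .$$

The matrix $V$ accounts for sampling variance, and $B$ for the bias caused by an atom of $F$ near $t$. We write $B[z]=z^TBz$, and similarly for other matrices. For a polynomial $q(X,a)$ put
$$\|q\|^2=M\int_0^1Eq\{(1-a)x,a\}^2\,a(1-a)^{M-1}da .$$

**Lemma 3:** If $\deg q<D$ and $q(X,0)=z^TQ(X)$, then $\|q\|^2\ge B[z]$. There is a vector $Q^*(X,a)$ of polynomials of degree less than $D$ such that $Q^*(X,0)=Q(X)$ and $\|z^TQ^*\|^2=B[z]$ for all $z$.

PROOF. The polynomial $(1-a)^jQ_j\{X/(1-a)\}$ has degree $j$, and its coefficient of $X^j$ is a nonzero constant. We can therefore write
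$$q=\sum_j(1-a)^jQ_j\{X/(1-a)\}p_j(a),\qquad \deg p_j<D-j,\quad p_j(0)=z_j .$$
Orthonormality gives $\|q\|^2=M\sum_j\int p_j^2\,a(1-a)^{M+2j-1}da$. Apply Lemma 1 to each term, and use its minimizers to define $Q^*$. ∎

PROOF OF THEOREM 2. Constants in this proof may depend on $t$, $D$ and the auxiliary choices made below. Write $g=g(t)$, $c=c_D(t)$, $h=N^{-1/2}$ and $e=(1,0,\dots,0)^T$.

*Step 1: the extremal functions.* Put $S=g^{-1/2}V\#B$ and $\Theta=gV^{-1}S$. Then $S\Theta=B$, and $\Theta$ has positive eigenvalues. Define
$$z_*(u)=\tfrac12\,\mathrm{sgn}(u)\exp(-|u|\Theta)e,\qquad f_*(u)=\tfrac12S\exp(-|u|\Theta)e .$$
Away from zero, $z_*'=-gV^{-1}f_*$ and $f_*'=-Bz_*$. Integrating $(f_*^Tz_*)'$ over the two half-lines gives
$$\int\{V[z_*']/g+B[z_*]\}=\int\{gV^{-1}[f_*]+B^{-1}[f_*']\}=e^Tf_*(0)=c. \tag{4.1}$$

*Step 2: the prior near $t$.* Fix $A>0$ and call $(t-Ah,t+Ah]$ the window. Let $a$ be its mass, and put $X=F(t-Ah)=(1-a)x_N$. Let $P$ be the normalized restriction of $F$ to the window, in the coordinate $u=(\theta-t)/h$.

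By (i), $x_N$, $a$ and $P$ are independent, and $x_N\to x$ in law. With $\varepsilon=2AMh$, we have $a\sim\mathrm{Beta}(\varepsilon,M-\varepsilon)$, and $P$ is a Dirichlet process with precision $\varepsilon$ and uniform base. Consequently
$$h^{-1}a\Pr(da)\to2AM(1-a)^{M-1}da\quad\text{in total variation}. \tag{4.2}$$
Uniformly over polynomials $p$ of degree at most $D$, it follows that
$$Ep(a)^2\ge\{1-o(1)\}\big[p(0)^2+E\{p(a)-p(0)\}^2\big]. \tag{4.3}$$
Indeed, if $p-p(0)$ has coefficient vector of length one, its mean is $O(h)$ and its second moment is at least a constant times $h$. The cross term is therefore relatively $O(\sqrt h)$.

*Step 3: the lower bound.* It suffices to consider a sequence of multilinear rules of degree at most $D$ with risk $O(h)$. Take the conditional expectation of the rule given $X,a,P$ and the responses in the window. This does not increase the error, because $F(t)=X+aP(0)$.

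Given the two outer normalized restrictions, each response probability outside the window is affine in $(X,a)$. By (i), the conditional expectation is thus a polynomial $\mu(X,a,Y)$ of total degree at most $D$. It is multilinear in the window responses, and its coefficients do not depend on $P$.

The window responses have means $p_i=X+aP(u_i)$, where $u_i=(s_i-t)/h$. Define vectors $K_i$ by
$$K_i^TQ(X)=(\partial\mu/\partial Y_i)(X,0,X,\dots,X).$$
By Bessel's inequality, the variance of $\mu$ given $X,a,P$ is at least
$$\sum_ip_i(1-p_i)\{(\partial\mu/\partial Y_i)(X,a,p)\}^2 .$$
Also $p_i(1-p_i)\ge(1-a)^2x_N(1-x_N)$. Apply (4.3), with $x_N$ and $P$ fixed, to $(1-a)$ times each derivative. This bounds the expected variance below by $\{1-o(1)\}\sum V[K_i]$.

The conditional bias has the form $\beta(X)+aq_P(X,a)$, where $\beta$ does not depend on $P$ and $\deg q_P<D$. Differentiation at $a=0$ gives $q_P(X,0)=Q(X)^T\int z\,dP$, where
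$$z(u)=z^0+\sum_{i:u_i\ge u}K_i-e1(u\le0)$$
for a constant vector $z^0$. By (4.3), $E\beta(x_N)^2=O(h)$. The coefficients of $\beta$ are therefore $O(\sqrt h)$, and $E\{\beta(X)-\beta(x_N)\}^2=O(h^2)$.

Using (4.3) again, then (4.2) and Lemma 3, we bound the mean squared bias below by
$$\{1-o(1)\}\,2Ah\,EB\Big[\int z\,dP\Big]-o(h).$$
The second moment formula for the Dirichlet process gives, with $U$ uniform on $(-A,A)$,
$$EB\Big[\int z\,dP\Big]=\frac{EB[z(U)]+\varepsilon B[Ez(U)]}{1+\varepsilon}.$$
Hence the risk is at least $\{1-o(1)\}\mathcal E-o(h)$, where $\mathcal E=\sum V[K_i]+h\int_{-A}^AB[z]$.

Let $f$ be Lipschitz and vanish outside $(-A,A)$. Then $e^Tf(0)=\sum K_i^Tf(u_i)-\int z^Tf'$, so
$$\{e^Tf(0)\}^2\le\mathcal E\Big\{\sum V^{-1}[f(u_i)]+h^{-1}\int B^{-1}[f']\Big\}.$$
Since $L^{-1}=o(h)$, condition (A) gives $h\sum V^{-1}[f(u_i)]\to g\int V^{-1}[f]$. Take $f$ to be a cut-off version of $f_*$ and let $A\to\infty$. By (4.1), $\liminf r_D(t)/h\ge c$.

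*Step 4: the upper bound.* Choose a compactly supported $z$ such that $\zeta=z+e1(u\le0)$ is $C^1$ and $\int\{V[\zeta']/g+B[z]\}$ is close to $c$. This is possible by (4.1). Then choose a compactly supported $C^1$ function $\tilde z$ close to $z$ in $L^2$.

Choose also two scalar $C^1$ functions. The first, $\omega$, has compact support and equals one on the supports of $z$ and $\tilde z$. The second, $\chi$, equals one near $-\infty$ and zero on a right half-line containing those supports. Take $A$ so large that all these functions are locally constant outside a compact subset of $(-A,A)$.

Write $\langle\phi\rangle=\int\phi\{(\theta-t)/h\}dF(\theta)$ and put
$$T=Q(\langle\chi\rangle)^T\langle\zeta\rangle+\{Q^*(\langle\chi\rangle,\langle\omega\rangle)-Q(\langle\chi\rangle)\}^T\langle\tilde z\rangle .$$
This has degree at most $D$ in the bracketed quantities. Subtracting $F(t)$ replaces $\zeta$ by $z$, so $\{T-F(t)\}/a$ is a bounded function of $(X,a,P)$. When $P$ is a point mass at $u$, this function equals
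$$Q^*(X,a)^Tz(u)+O\{|\tilde z(u)-z(u)|\},$$
with a constant depending only on $M,t,D$.

The first stick-breaking atom of $P$ is uniformly located and has $\mathrm{Beta}(1,\varepsilon)$ mass, which tends to one in probability. Thus (4.2) and Lemma 3 give
$$\lim h^{-1}E\{T-F(t)\}^2=\int B[z]+O(\|\tilde z-z\|_2).$$

To obtain an estimator $d$, put $u_i^*=\{H^{-1}(i/N)-t\}/h$ and replace each $\langle\phi\rangle$ in $T$ by
$$\hat\phi=\sum_{i<N}\{\phi(u_i^*)-\phi(u_{i+1}^*)\}Y_i .$$
Summation by parts and $L^{-1}=o(h)$ give $E_F\hat\phi=\langle\phi\rangle+o(1)a$, uniformly in $F$. Within the window the $u_i^*$ have spacing $\{1+o(1)\}h/g$. The conditional fourth central moments are therefore $O(h^2)$, and
$$\mathrm{cov}_F(\hat\phi_1,\hat\phi_2)=\frac hg\Big\{x_N(1-x_N)\int\phi_1'\phi_2'+o(1)+O(a)\Big\}.$$

Expand $d$ about the conditional means. The constant term is $T+o(1)a$. Up to $O(a)$, the gradient is $Q(x_N)$ in the coordinates $\hat\zeta$ and zero in the others. The linear term is conditionally centred, and the remainder has second moment $O(h^2)$. Hence
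$$\lim h^{-1}E\{d-F(t)\}^2=\int\{V[\zeta']/g+B[z]\}+O(\|\tilde z-z\|_2),$$
which can be made arbitrarily close to $c$.

The integrated limit follows by dominated convergence from the uniform upper bound in Theorem 3, whose proof does not use the present theorem. ∎

## 5. LIMITING BEHAVIOUR FOR ARBITRARY DEGREE

**Theorem 3:** Under (A), for all $N\ge2$ and $D\ge1$,
$$R_D\asymp\frac1{D^2\sqrt N}+\frac{\log N}N+\frac1L .$$
The upper bound also holds for $r_D(t)$, uniformly in $t$.

For the upper bound we build a randomized decision tree and convert it to a polynomial. Representing trees by polynomials is familiar for Boolean functions (Nisan and Szegedy, 1994). The next lemma allows noisy branch weights that may fall outside $[0,1]$.

Call a polynomial $\xi(Y)$ a *coin* if, for every $F$, its mean $\pi=E_F\xi$ lies in $[0,1]$ and $\mathrm{var}_F\,\xi\le\pi(1-\pi)$. Consider a finite binary tree with a coin at each internal node and a linear estimator at each leaf. Along any path, these statistics must use disjoint sets of subjects. Given $F$, the *ideal procedure* descends the tree by independent Bernoulli trials with the probabilities $\pi$, and reports the estimator at the leaf it reaches.

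**Lemma 4:** There is a polynomial whose mean squared error is, for every $F$, at most that of the ideal procedure. Its degree is at most one plus the largest sum of coin degrees along a path.

PROOF. Define it recursively by $d=\xi d_1+(1-\xi)d_0$, where $d_0,d_1$ belong to the two subtrees. Put $e_j=d_j-F(t)$. Given $F$, the coin is independent of $(e_0,e_1)$. Therefore
$$E_F\{d-F(t)\}^2\le E_F\{\pi e_1+(1-\pi)e_0\}^2+\pi(1-\pi)E_F(e_1-e_0)^2 .$$
The right side equals $\pi E_Fe_1^2+(1-\pi)E_Fe_0^2$, and induction completes the proof. ∎

A *block* is a set of consecutive subjects whose size is a power of two and at least eight.

**Lemma 5:** There is an absolute constant $C_0$ with the following property. Let $0<\delta<1$, and take two disjoint blocks of sizes at least $C_0\delta^{-2}$. Let $y\in[0,1]$ be the mean response probability of the higher block minus that of the lower. Using only one prescribed residue class modulo eight in each block, a tree of coins with total degree at most $C_0\delta^{-1/2}$ produces an ideal reading $\hat y$ such that
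$$E_F\{\hat y/(y+\delta)\}^{3}+E_F\{(y+\delta)/\hat y\}^{3}\le C_0. \tag{5.1}$$

We call this *reading $y$ at resolution $\delta$*. When $\delta\ge1$, or when $y$ is known to be zero, the constant reading $\hat y=\delta$ satisfies (5.1) and needs no coins.

PROOF. For $0<b<1$ put $n=\lceil b^{-1/2}\rceil$. With $T_n$ the Chebyshev polynomial, define
$$\psi(y)=\frac{1-T_n(1-2y)/T_n(1+2b)}{4(1+y/b)} .$$
This is a polynomial of degree $n-1$. Since $T_n(1+2b)\ge1+2n^2b\ge3$, we have $1/6\le(1+y/b)\psi(y)\le1/3$ on $[0,1]$.

For $\deg p<n$ put $|p|_b=\sup_{[0,1]}(1+y/b)|p(y)|$. Markov's polynomial inequality, applied to $(1+y/b)p(y)$, gives
$$|p'|_b\le(2n^2+1/b)|p|_b\le9|p|_b/b .$$
Iterating this in Taylor's formula yields, for all real $y'$ and $y\in[0,1]$,
$$|\psi(y')-\psi(y)|\le2\psi(y)\{\exp(9|y'-y|/b)-1\}. \tag{5.2}$$

From each block take a residue class containing $\nu$ subjects, where $\nu$ is a power of two. By monotonicity of $F$, its mean response probability is within $1/\nu$ of the block mean. Let $Z$ be the difference of the two sample means. Choose $\nu$ between $Cb^{-2}$ and $2Cb^{-2}$ for a large absolute $C$. Hoeffding's inequality and (5.2) then give
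$$E_F\{\psi(Z)-\psi(y)\}^2\le\psi(y)^2/4 .$$
The mean $\pi$ of $\psi(Z)$ lies between $\psi(y)/2$ and $3\psi(y)/2\le1/2$, and its variance is at most $\pi^2$. So $\psi(Z)$ is a coin, with $\pi\asymp b/(b+y)$.

At each successive level $b=\delta,2\delta,4\delta,\dots$, toss a fixed number of these coins. Report the first level at which at least four succeed, or the first level $b\ge1$ if that comes sooner. Choose the number of coins so that the probability of passing beyond a level $b\ge y$ is at most $1/16$. This bounds the first term of (5.1). The second is bounded because $\Pr_F(\hat y=b)\lesssim\{b/(y+\delta)\}^4$.

The degrees sum to $O(\delta^{-1/2})$ and the sample sizes to $O(\delta^{-2})$. Disjoint residue classes of the required sizes can be allotted in decreasing order of size. ∎

PROOF OF THE UPPER BOUND IN THEOREM 3. We may assume that $N$ is large.

*Step 1: blocks.* Add fictitious subjects with response zero at doses $-1/N,-2/N,\dots$, and with response one at doses $1+1/N,1+2/N,\dots$. Put
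$$m_*=\min(D^2\sqrt N,\ N/\log N).$$
Let $m_0$ be the least power of two that is at least $8N/L$, and set
$$m_j=2^jm_0,\qquad h_j=m_j/N,\qquad\sigma_j=m_j^{-1/2}.$$
Moving outwards from $t$, divide the subjects on each side into blocks of sizes $m_0,m_1,\dots$. Doses equal to $t$ go to the left. By (A), the two blocks of index $j$ lie within $O(h_j)$ of $t$.

Write their mean response probabilities as $F(t)-u_j$ and $F(t)+v_j$, and put $w_j=u_j+v_j$. These three sequences are nonnegative and nondecreasing. Their $j$th terms and increments have the form required in Lemma 2, with $\ell\lesssim h_j$.

If $m_0>m_*$, the mean of the first left block has risk $\lesssim h_0+1/m_0\lesssim1/L+1/m_*$, which suffices. Otherwise choose $J$ with $m_J\le m_*<2m_J$. For $0\le j\le J$ define
$$\delta_j=C_1\max\{D^{-2}2^{(J-j)/4},\sigma_j\},\qquad\Lambda_j=2^{2(J-j)/5},\qquad\tau_j=\Lambda_j\delta_j ,$$
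where $C_1$ is a large constant. Note that $2^{1/4}\le\delta_{j-1}/\delta_j\le2^{1/2}$ and $\delta_J\lesssim1$.

*Step 2: the ideal procedure.* The first stage is a version of the method of Lepski (1990), applied to each side separately. The other two stages choose a side.

1. For $j=1,\dots,J$, read $u_j-u_{j-1}$ at resolution $\delta_j$. Let $i+1$ be the first index whose reading exceeds $\tau_j$, with $i=J$ if there is none. Define $i'$ likewise on the right. The candidates are left block $i$ and right block $i'$. Put $u=u_i$, $v=v_{i'}$ and $k=\min(i,i')$.

2. Read $u+v$ at resolution $\delta_k$. If the reading is at most $\tau_k$, select the candidate with the larger index, taking the left in a tie, and stop.

3. Otherwise read $w_j$ at resolution $\delta_j$ for $j=1,\dots,k$. Let $\kappa$ be the largest index whose reading is at most $C_2\delta_j$, or zero if there is none. Read $u-u_\kappa$ and $v-v_\kappa$ at resolution $\delta_\kappa$. Select the side with the smaller reading, breaking ties arbitrarily.

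By (5.1), we can fix $C_2$ so that a reading of $w_j$ exceeds $C_2\delta_j$ with probability at most $1/4$ whenever $w_j\le\delta_j$.

The output is the mean response in an unused residue class modulo eight of the selected block. Its conditional mean squared error is $\lesssim u^2+\sigma_i^2$ on the left, and $\lesssim v^2+\sigma_{i'}^2$ on the right.

Along any path a block is used at most six times, so each use can have its own residue class. For large $C_1$ the blocks meet the size requirement of Lemma 5. The coin degrees along a path total $O(\sum\delta_j^{-1/2})\le D/2$, and there are no coins when $D=1$. Lemma 4 therefore yields a polynomial of degree at most $D$. It remains to bound the ideal risk.

*Step 3: the cost of choosing a side.* Define
$$\eta_\delta(y)=\min(y^2,\delta^3/y),\qquad \Pi=(u+\sigma_i)(v+\sigma_{i'})+u\tau_{i'}+v\tau_i ,$$
and note that $\eta_\delta(y)\le\min(\delta^2,\delta y)$. We claim that, given $F$ and stage 1, the mean squared error is at most a constant times
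$$\Pi+w_0^2+\sum_{j=0}^J\{\sigma_j^2\Lambda_j^{-3}+\eta_{\delta_j}(u_j)+\eta_{\delta_j}(v_j)+\eta_{\delta_j}(w_j)\}. \tag{5.3}$$
This expression dominates $\eta_{\delta_k}(u)$. If $k=i$, that quantity appears in the sum, and otherwise it is at most $u\tau_{i'}$. The same holds for $\eta_{\delta_k}(v)$.

Consider first stopping at stage 2, and suppose by symmetry that $i\ge i'$. By (5.1), this event has probability $\lesssim\min(1,\tau_{i'}/u)$. Its contribution is $\lesssim u\tau_{i'}+\sigma_i\sigma_{i'}\le\Pi$.

For the contribution of stage 3, suppose by symmetry that $u\ge v$. If $u\le\delta_k$, this stage is reached with probability $\lesssim\Lambda_k^{-3}$. It then contributes $\lesssim\eta_{\delta_k}(u)+\sigma_k^2\Lambda_k^{-3}$.

Now let $u>\delta_k$, so that $u$ exceeds both $\sigma_i$ and $\sigma_{i'}$. Selecting the right side costs $\lesssim u(v+\sigma_{i'})\le\Pi$. Selecting the left costs $\lesssim u^2$. Given $\kappa=j$, the last two readings are independent, so by (5.1) the left is selected with probability
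$$\lesssim\min\Big\{1,\Big(\frac{v+\delta_j}{u-u_j+\delta_j}\Big)^3\Big\}\lesssim\min\Big\{1,\Big(\frac{v+\delta_j+w_j}{u}\Big)^3\Big\}.$$
For the second inequality, distinguish $u_j\le u/2$ from $u_j>u/2$. The resulting cost is $\lesssim uv+\eta_{\delta_j+w_j}(u)$. We must average the last term over $\kappa$.

If $w_j>\delta_j$, this term is at most $4w_j^2$. For $j\ge1$ we then also have $\Pr(\kappa=j)\lesssim(\delta_j/w_j)^3$. These indices contribute $\lesssim w_0^2+\sum\eta_{\delta_j}(w_j)$.

The indices $j\le k$ with $w_j\le\delta_j$, if there are any, form an initial segment $0,\dots,j_*$. On it, $\Pr(\kappa=j)\le4^{j-j_*}$ and
$$\eta_{2\delta_j}(u)\lesssim2^{3(j_*-j)/2}\eta_{\delta_{j_*}}(u).$$
They therefore contribute $\lesssim\eta_{\delta_{j_*}}(u)$. If $j_*=k$, this has already been covered. If $j_*<k$, then $2u\ge w_{j_*+1}>\delta_{j_*+1}$, so $\eta_{\delta_{j_*}}(u)\lesssim\eta_{\delta_{j_*+1}}(w_{j_*+1})$. This proves (5.3).

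*Step 4: averaging over the prior.* Put $l_j=u_j-u_{j-1}$. An increment contributes to $u$ only if its reading is at most $\tau_j$. By (5.1),
$$E_Fu\lesssim u_0+\sum_{j=1}^J\min(l_j,\tau_j^2/l_j),\qquad \Pr\nolimits_F(i=j-1)\lesssim\Lambda_j^{-3}+\min(1,l_j/\delta_j). \tag{5.4}$$
By Lemma 2, the first bound has expectation $\lesssim h_0+\sum h_j\tau_j$. The second has expectation $\lesssim\Lambda_j^{-3}+h_j\log N\lesssim2^{j-J}$. Since $\tau_j\le2^{9(J-j)/10}\delta_J$, we obtain
$$Eu\lesssim h_0+h_J\delta_J,\qquad E\sigma_i\lesssim\sigma_J,\qquad E\tau_i\lesssim\delta_J .$$

The same bounds hold on the right. Given $F$, the two sides of stage 1 are independent. Expanding products of the bounds (5.4) and using the second part of Lemma 2 gives
$$E\Pi\lesssim(h_0+h_J\delta_J+\sigma_J)^2+(h_0+h_J\delta_J)\delta_J\lesssim h_0+h_J\delta_J^2+\sigma_J^2 .$$
By Lemma 2, each term $\eta_{\delta_j}$ in (5.3) has expectation $\lesssim h_j\delta_j^2$. Also $Ew_0^2\lesssim h_0$ and $\sum\sigma_j^2\Lambda_j^{-3}\lesssim\sigma_J^2$. Altogether,
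$$r_D(t)\lesssim h_0+\sigma_J^2+\sum_jh_j\delta_j^2\lesssim\frac1L+\frac1{m_*}+\frac{m_*}{ND^4}+\frac{\log N}N .$$
The choice of $m_*$ gives the required bound. ∎

PROOF OF THE LOWER BOUND IN THEOREM 3. Suppose that $F$ were known at all the doses. By (i), the expected conditional variance at relative position $\alpha$ in a gap of length $\ell$ would be $\ell\alpha(1-\alpha)/(M+1)$. Integration over the $L+1$ gaps gives $R_D\gtrsim\sum\ell^2\ge1/(L+1)$.

This proves the result when $N$ is bounded or $L<\sqrt N$. Assume from now on that $N$ is large and $L\ge\sqrt N$.

Fix $t\in[1/4,3/4]$ and a rule $d$, and put $\rho(F)=E_F\{d-F(t)\}^2$. Let $h\le c_0/\log N$. Let $\Omega$ be the event that $1/3\le F(t)\le2/3$ and that $[t-h,t+h]$ has mass less than $1/N$. By Lemma 2 with $f(y)=\min(1,Ny)$, the second requirement fails with probability $\lesssim h\log N$. Thus $\Pr(\Omega)\gtrsim1$ if $c_0$ is small.

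Apply (2.1) to $\rho(F)$ times the indicator that $a\in[1/N,1/2]$ and that $(\theta,a)$ is the only atom of mass at least $1/N$ in $[t-h,t+h]$. The sum over atoms is at most $\rho(F)$. Combining this with the trivial bound $E\rho(F)\ge E1_\Omega\rho(F)$ gives
$$E\rho(F)\gtrsim E1_\Omega\Big[\rho(F)+\int_0^h\!\!\int_{1/N}^{1/2}\{\rho(F_{t-s,a})+\rho(F_{t+s,a})\}\frac{da}a\,ds\Big]. \tag{5.5}$$
The two curves in braces differ by $a$ on $[t-s,t+s)$ and agree elsewhere. On $\Omega$, both lie in $[1/8,7/8]$ on that interval. The interval contains $O\{N(s+1/L)\}$ subjects.

*The logarithmic term.* Take $h=c_0/\log N$. Restrict the integral to
$$(Nh)^{-1/2}\le a\le N^{-1/4},\qquad s\le1/(Na^2).$$
The Kullback–Leibler divergence between the two sampling laws is then $\lesssim Na^2(s+1/L)\lesssim1$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) shows that the sum in braces is $\gtrsim a^2$. Integration gives $E\rho(F)\gtrsim N^{-1}\log N$ for every rule.

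*The degree term.* Take $h=D^2/\sqrt N$, which is at least $1/L$. We may assume $h\le c_0/\log N$, since otherwise the preceding bound suffices. Let $d$ be multilinear of degree at most $D$. For $F\in\Omega$ and $0<s<h$, write
$$E_{F_{t-s,a}}d-E_{F_{t+s,a}}d-a=a\,q_s(a).$$
Here $q_s$ is a polynomial of degree less than $D$. The sum in braces in (5.5) is at least $a^2q_s(a)^2/2$. Moreover,
$$q_s(0)+1=\sum_{t-s\le s_i<t+s}\frac{\partial d}{\partial Y_i}\{F(s_1),\dots,F(s_N)\}.$$
The Cauchy–Schwarz and Bessel inequalities give $\{q_s(0)+1\}^2\lesssim Nh\rho(F)$. Hence either $\rho(F)\gtrsim1/(Nh)$, or $|q_s(0)|\ge1/2$ for all $s$.

In the second case, apply Lemma 1 with $m=1$, rescaled to each interval $[a',a'+1/4]$ with $0\le a'\le1/4$. This gives
$$\int_0^{1/2}a\,q_s(a)^2da\gtrsim D^{-4}\sup_{[0,1/4]}q_s^2 .$$
The part of the integral below $1/N$ is at most $N^{-2}$ times the same supremum. It is negligible because $D^4\le N$. The double integral in (5.5) is therefore $\gtrsim hD^{-4}$.

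Both $1/(Nh)$ and $hD^{-4}$ equal $D^{-2}N^{-1/2}$. Integration over $t\in[1/4,3/4]$ completes the proof. ∎

## 6. COMPARISON OF POLYNOMIAL, LINEAR AND BAYES ESTIMATES

**Corollary 1:** Under (A), as $N\to\infty$, the ratio $R_D/R_N$ is bounded if and only if
$$D^2\big/\min(\sqrt N/\log N,\ L/\sqrt N)$$
is bounded away from zero. In particular, $R_1/R_N$ is bounded if and only if $L=O(\sqrt N)$.

PROOF. Compare Theorem 3 at degrees $D$ and $N$. ∎

**Corollary 2:** The constants of Theorem 2 satisfy
$$c_1(t)=\frac{\{Mt(1-t)/g(t)\}^{1/2}}{2(M+1)},\qquad \frac{c_D(t)}{c_1(t)}\le\Big\{\frac{2M(M+1)}{D(D+1)(D+M-1)(D+M)}\Big\}^{1/2},$$
$$\lim_{D\to\infty}D^2c_D(t)=\Big\{\frac M{2g(t)}\Big\}^{1/2}E\big[F(t)\{1-F(t)\}\big]^{1/2},$$
where the last square root is inside the expectation. In particular, $c_2(t)/c_1(t)<3^{-1/2}<0.58$ for every $M$ and $t$.

PROOF. The geometric mean is monotone in each argument, and a principal submatrix of $V\#B$ is at most the geometric mean of the corresponding submatrices (Ando, 1979). Let $V_n$ be the leading $n\times n$ submatrix of $V$. Since $b_j$ increases with $j$,
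$$b_0^{1/2}(V_D^{1/2})_{00}\le(V\#B)_{00}\le b_{n-1}^{1/2}(V_n^{1/2})_{00}\qquad(n\le D).$$
Taking $n=1$, with $V_{00}=Mt(1-t)/(M+1)$, proves the first two statements.

For $n>2l$, the $(0,0)$ entry of $V_n^l$ is the $l$th moment of $x(1-x)$. Polynomial approximation of the square root therefore gives $(V_n^{1/2})_{00}\to E\sqrt{x(1-x)}$. Also $D^4b_j\to2M$ for each fixed $j$. Let $D\to\infty$ and then $n\to\infty$. ∎

Table 1 evaluates the limiting risk ratio at the prior median. By symmetry, only the polynomials $Q_j$ of even degree enter the calculation.

*Table 1. Values of $c_D(1/2)/c_1(1/2)$*

| | $D=1$ | $D=2$ | $D=3$ | $D=4$ |
|---|---|---|---|---|
| $M=1$ | 1 | 0.33 | 0.16 | 0.09 |
| $M=10$ | 1 | 0.53 | 0.34 | 0.25 |

## 7. CONCLUSIONS

For regular designs with $O(\sqrt N)$ doses, the linear Bayes rule attains the order of the Bayes risk. When $L/\sqrt N\to\infty$, every fixed degree has risk of order $N^{-1/2}$, with an explicit constant that decreases like $D^{-2}$. As an order of magnitude, this gain continues until the risk reaches that of the unrestricted Bayes rule. We have not determined the exact constant when $D$ grows with $N$.
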